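# Distinguishing Gaussian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how often the BGe metric selects the wrong Gaussian belief network when the network and its parameters are drawn from the metric's own prior. For every fixed number $n\ge3$ of variables and every prior network, the probability of an error after $m$ cases has exact order $(\log m)/\sqrt m$. The probability of a wrong adjacency has the smaller order $\sqrt{(\log m)/m}$, and asymptotically almost every error consists of one missing or one spurious v-structure. The proof rests on a pointwise form of the Verma–Pearl theorem: at every distribution in a Gaussian network model, faithful or not, the tangent space determines the skeleton and the curvature determines the v-structures.

## 1 Introduction

Geiger and Heckerman (1994), hereafter GH, introduced the BGe metric for scoring Gaussian belief networks. Its present form is due to Geiger and Heckerman (2002) and Kuipers et al. (2014). GH noticed that the events attached to nonisomorphic structures can overlap, and set the overlaps aside as having measure zero. A finite database, however, cannot separate two structures that *nearly* share the true distribution. In this paper, we ask how many errors these near overlaps cause, and which errors they are.

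Previous work has mostly fixed the true parameters, as in the error rates that Zuk et al. (2006) obtain for discrete networks, or has assumed that certain partial correlations stay away from zero. Uhler et al. (2013) and Lin et al. (2014) measured the set of parameters on which strong faithfulness, an assumption of the second kind, fails at level $\varepsilon$. Its volume depends on the singularities of partial-correlation hypersurfaces, and already for a chain it has order $\varepsilon(\log1/\varepsilon)^{n-2}$. Draisma (2019) gave a graphical condition that excludes such singularities. Raskutti and Uhler (2018) showed that faithfulness is more than one needs: it suffices that no nonisomorphic structure with as few arcs fits the distribution. We show that this weaker condition comes within $\varepsilon$ of failing with prior probability $O(\varepsilon\log1/\varepsilon)$, for every structure.

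The closest work is that of Evans (2020). He observed that distinct Gaussian networks, such as a chain and a collider, can be tangent at diagonal covariance matrices, and that tangency slows their discrimination. He also found contact of higher order among ancestral graphs. Zhao (2026) compares tangent spaces for the two orientations of a weak edge in a study of confidence intervals. We take the geometric viewpoint from Evans. To average over a prior, however, we must control every pair of structures at every point, including nearly singular covariance matrices. We show that nonisomorphic networks never agree to second order, and we describe all points at which they agree to first order.

The rate $\sqrt{(\log m)/m}$ for a Bayesian test of one coefficient is classical (Rubin and Sethuraman, 1965). Our results show that it remains the rate for the whole skeleton, and that orienting the arcs costs exactly a further factor $\sqrt{\log m}$.

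## 2 Gaussian Belief Networks

We identify a linear combination of the variables $x_1,\dots,x_n$ with its vector of coefficients, so that $x_i$ also denotes the $i$th coordinate vector. For a precision matrix $W=\Sigma^{-1}$, vectors $y,z$, and symmetric matrices $A,B$, we write
$$\langle y,z\rangle=y'\Sigma z,\qquad \langle A,B\rangle_W=\operatorname{tr}(A\Sigma B\Sigma),\qquad y\odot z=yz'+zy'.$$
Thus $(y\odot z)\Sigma u=\langle z,u\rangle y+\langle y,u\rangle z$. The Riemannian distance belonging to $\langle\cdot,\cdot\rangle_W$ is
$$\operatorname{dist}(W,\tilde W)=\|\log(W^{-1/2}\tilde WW^{-1/2})\|_F .$$
These quantities are invariant under linear changes of coordinates.

A *structure* $G$ is a directed acyclic graph in which $x_l$ has parents $\Pi_l$ and family $F_l=\Pi_l\cup\{x_l\}$. We often name a node by its index. Given coefficients $b_{pl}$ and conditional variances $v_l$, put
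$$u_l=v_l^{-1/2}\Big(x_l-\sum_{p\in\Pi_l}b_{pl}x_p\Big),\qquad U=(u_1,\dots,u_n),\qquad W=UU'.$$
The matrix $U$ ranges over the elements with positive diagonal of the linear space $\mathcal U_G$ of matrices whose $l$th column lies in $\operatorname{span}F_l$. The resulting matrices $W$ form a manifold $M_G$, whose dimension is $n$ plus the number of arcs. Zero coefficients are allowed. The vectors $u_l$ are orthonormal. In a topological order, $u_1,\dots,u_{l-1}$ and $x_1,\dots,x_{l-1}$ span the same space, which we call $E_l$.

The *skeleton* of $G$ is its underlying undirected graph. A *v-structure* is a triple $i\to k\leftarrow j$ with $i$ and $j$ nonadjacent. Following GH, we call two structures *isomorphic* if they assert the same independencies. This holds if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990), and they then have the same $M_G$.

**Assumption 1 (BGe Prior).** *Given $G$, the columns of $U$ are independent, with densities proportional to*
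$$u_{ll}^{\,\alpha-n+|\Pi_l|}\exp(-u_l'T_0u_l/2),\tag{1}$$
*where $T_0$ is positive definite and $\alpha>n-1$. Given $W$, the mean is normal with mean $\mu_0$ and precision $\nu W$, where $\nu>0$.*

This is the prior that parameter modularity derives from a normal-Wishart distribution, written in the coordinates $U$. We denote the law of $W$ by $\pi_G$. Isomorphic structures have the same $\pi_G$ (Geiger and Heckerman, 2002).

**Assumption 2.** *An isomorphism class $G$ is drawn with probability $q_G$, which is positive for every class. Its parameters are drawn from the prior, and the database $D$ is a complete random sample of $m$ cases.*

Let $\rho_G(D)$ be the marginal likelihood, and let $\hat G$ be a class that maximizes the score $q_G\rho_G(D)$. We write $a_m\asymp b_m$ if $a_m/b_m$ stays between two positive constants for large $m$. All quantities other than $m$ are fixed.

**Theorem 1.** *Let $n\ge3$ and $\alpha>n+1$. Under Assumptions 1 and 2:*

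*(a) $p(\hat G\ne G)\asymp(\log m)/\sqrt m$.*

*(b) $p(\hat G\text{ and }G\text{ have different skeletons})\asymp\sqrt{(\log m)/m}$.*

*(c) Given $\hat G\neq G$, with probability tending to one, the two classes have the same skeleton and their sets of v-structures differ in exactly one element.*

*The lower bounds in (a) and (b) hold for every rule that selects a class.*

The condition $\alpha>n+1$ is the one under which GH compute $T_0$ from a prior network. The theorem therefore covers every metric obtained by their construction. We prove it in Section 4.

## 3 The Overlap of Two Structures

### 3.1 Tangent Spaces and Curvature

Fix $W=UU'\in M_G$ and a topological order. The tangent space $\mathcal T_G$ at $W$ consists of the matrices $B=\sum_l u_l\odot w_l$ with $w_l\in\operatorname{span}F_l$. For such a matrix,
$$B\Sigma u_l=w_l+\sum_{k\ge l}\langle w_k,u_l\rangle u_k.\tag{2}$$
Let $Q_l$ be the orthogonal projection onto $\operatorname{span}\Pi_l$. For symmetric $A$, define
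$$w_l(A)=Q_lA\Sigma u_l+\tfrac12\langle u_l,A\Sigma u_l\rangle u_l,\qquad PA=\sum_l u_l\odot w_l(A).\tag{3}$$
By Equation 2, $(A-PA)\Sigma u_l$ is orthogonal to $\operatorname{span}F_l$. Because $\langle A,u_l\odot w\rangle_W=2\langle w,A\Sigma u_l\rangle$, the map $P$ is the orthogonal projection onto $\mathcal T_G$.

Replacing each $u_l$ by $u_l+s\,w_l(A)+t\,w_l(B)$ gives a surface in $M_G$ with first derivatives $PA$ and $PB$. The normal part of its mixed second derivative is
$$S(A,B)=(I-P)\sum_l w_l(A)\odot w_l(B).\tag{4}$$
This is the second fundamental form of $M_G$ at $(PA,PB)$. In particular, $P$ and $S$ depend only on $M_G$ and $W$. The structure can be read from them.

**Theorem 2 (Pointwise Identification).** *Let $W\in M_G$, let $i\ne j$, and let $y,z\in\operatorname{span}(x_i,x_j)$.*

*(a) The entry $[P(y\odot z)]_{ij}$ equals $(y\odot z)_{ij}$ if $i$ and $j$ are adjacent, and is zero otherwise.*

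*(b) Suppose $i$ and $j$ are nonadjacent and both are adjacent to $k$. Let $h$ be the residual of $x_k$ after projection onto $\operatorname{span}(x_i,x_j)$, and let $h^*=Wx_k$. Then $[S(y\odot h,z\odot h^*)]_{ij}$ equals $(y\odot z)_{ij}$ if $i\to k\leftarrow j$, and is zero otherwise.*

**Proof:** By symmetry, take $i<j$. Let $\phi(A)=[(I-P)A]_{ij}$, and let $\mathcal S$ be the space of symmetric matrices supported on indices less than $j$. By Equation 3, $P$ maps $\mathcal S$ into itself. Hence $\phi$ vanishes on $\mathcal T_G+\mathcal S$. Since $\operatorname{span}F_l=\mathbb Ru_l+\operatorname{span}\Pi_l$, it follows that
$$\phi(w\odot\tilde w)=0\qquad\text{for } w,\tilde w\in\operatorname{span}F_l,\ l\le j.\tag{5}$$

Thus $\phi$ vanishes at $x_i\odot x_i$ and $x_j\odot x_j$, and also at $x_i\odot x_j$ if $i\in\Pi_j$. Suppose $i\notin\Pi_j$. Equation 3 gives
$$(I-P)(x_i\odot u_j)=(x_i-Q_jx_i)\odot u_j,$$
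whose $(i,j)$ entry is $u_{jj}$. As $x_j-u_j/u_{jj}\in E_j$, we obtain $\phi(x_i\odot x_j)=1$. This proves (a).

For (b), apply $\phi$ to each term $w_l(y\odot h)\odot w_l(z\odot h^*)$. The terms with $l\le j$ vanish by Equation 5. For $l>j$, the vector $u_l$ is orthogonal to $x_i$ and $x_j$, so
$$w_l(y\odot h)=\langle x_k,u_l\rangle\,Q_ly,\qquad w_l(z\odot h^*)=(u_l)_k\,Q_lz .$$
The first scalar is zero for $l>k$, the second is zero for $l<k$, and their product is one for $l=k$. If $k<j$, the triple is not a v-structure and no term survives. If $k>j$, then $i,j\in\Pi_k$, and the surviving term is $\phi(y\odot z)=(y\odot z)_{ij}$. $\Box$

### 3.2 Tangent Structures

Consider reversing an arc $s\to c$, where the result is acyclic. The reversal destroys the v-structures $s\to c\leftarrow p$ with $p\in\Pi_c\setminus F_s$, and creates the v-structures $p\to s\leftarrow c$ with $p\in\Pi_s\setminus\Pi_c$. We call the reversal *free at $W$* if every arc involved in these v-structures has coefficient zero before the reversal.

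A reversal that changes no v-structure is always free. Chickering (1995) showed that such reversals generate isomorphism. The next theorem is the analogue for tangency. Its proof removes one sink at a time, as in Chickering (2002).

**Theorem 3.** *Let $W\in M_G\cap M_H$. Then $\mathcal T_G=\mathcal T_H$ at $W$ if and only if $H$ can be transformed into $G$ by reversals that are free at $W$.*

**Proof:** We first check that a free reversal keeps $W$ in the model and preserves the tangent space. If no v-structure changes, neither does the model. Otherwise $b_{sc}=0$, and the only parents with nonzero coefficients in $u_s$ and $u_c$ are common parents. The same $U$ then serves for the new structure. Among the generators $u_l\odot x_j$ of the tangent space, $u_c\odot x_s$ is replaced by $u_s\odot x_c$. Modulo the other generators, each is a nonzero multiple of $u_s\odot u_c$.

Now suppose $\mathcal T_G=\mathcal T_H$. The skeletons agree by Theorem 2(a). Let $s$ be a sink of $G$, and put $y=Wx_s$. This vector is a multiple of column $s$ in the factorization for $G$. Hence $y\odot x_j\in\mathcal T_H$ for every neighbor $j$ of $s$.

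Suppose $s$ has children in $H$. Order $H$ so that $s$ comes immediately before its first child $c$. Reversing $s\to c$ then creates no cycle. Below, $u_l$, $b_{pl}$, $\Pi_l$, $F_l$, and $E_l$ refer to $H$. By Equation 2, the projection onto $E_l$ of
$$(y\odot x_j)\Sigma u_l=\langle x_j,u_l\rangle y+(u_l)_s\,x_j$$
lies in $\operatorname{span}\Pi_l$. The projection of $y$ is zero on $E_s$ and is $u_{ss}u_s$ on $E_c$. We make three choices of $j$ and $l$.

- Taking $j=l=c$ gives $u_s\in\operatorname{span}\Pi_c$. So $b_{ps}=0$ for $p\in\Pi_s\setminus\Pi_c$.
- If such a $p$ exists, taking $j=p$ and $l=c$ gives $b_{sc}=0$.
- Taking $j=c$ and $l=s$ gives $\sum_{p\in\Pi_c\setminus\{s\}}b_{pc}x_p\in\operatorname{span}\Pi_s$. So $b_{pc}=0$ for $p\in\Pi_c\setminus F_s$.

Finally, any $p\in\Pi_c\setminus F_s$ is nonadjacent to the sink $s$ of $G$, so every matrix in $\mathcal T_G$ has $(s,p)$ entry zero. Applied to $u_c\odot x_p\in\mathcal T_H$, this gives $b_{sc}=0$ in that case too. Thus the reversal is free.

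Repeat until $s$ is a sink of both structures, and then delete $s$. The remaining coefficients are unchanged. Each new tangent space consists of the matrices in the old one whose row $s$ is zero, so the two still agree. Reversals among the remaining nodes do not affect v-structures at $s$. Induction on $n$ completes the proof. $\Box$

**Corollary 4.** *Suppose $G$ and $H$ have the same skeleton and differ in at least two v-structures. Then the set of $W\in M_G\cap M_H$ at which $\mathcal T_G=\mathcal T_H$ has codimension at least three in $M_G$.*

**Proof:** Let $N=\dim M_G$, and choose two v-structures in which $G$ and $H$ differ. At a point $W$ of tangency, each is created or destroyed by a free reversal. Hence $W\in M_K\cap M_{K'}$ for structures $K$ and $K'$ whose skeletons are that of $G$ with the two edges of the respective v-structure removed.

These manifolds have dimension $N-2$, and their skeletons differ. Their intersection is semialgebraic. If it had dimension $N-2$, their tangent spaces would agree somewhere, contrary to Theorem 2(a). There are finitely many pairs $K,K'$. $\Box$

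### 3.3 Near Overlaps

The prior probability that $G$ produces a distribution close to $H$ is
$$\tau_{GH}(\varepsilon)=\pi_G\{W:\operatorname{dist}(W,M_H)\le\varepsilon\}.$$
The following theorem is proved in the Appendix.

**Theorem 5 (Near Overlap).** *Let $G$ and $H$ be nonisomorphic, where $H$ has no more arcs than $G$. As $\varepsilon\to0$:*

*(a) If the skeletons differ and $\alpha>n$, then $\tau_{GH}(\varepsilon)=O(\varepsilon)$.*

*(b) If the skeletons agree and $\alpha>n+1$, then $\tau_{GH}(\varepsilon)=O(\varepsilon\log1/\varepsilon)$.*

*(c) If, in case (b), the structures differ in at least two v-structures, then $\tau_{GH}(\varepsilon)=o(\varepsilon\log1/\varepsilon)$.*

Unequal curvature alone would not give (b). Two surfaces separated by $t^2$ are $\varepsilon$-close on a set of width $\sqrt\varepsilon$. Theorem 2(b) excludes this possibility, because the bilinear form $(y\odot z)_{ij}$ has rank two.

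## 4 Errors of the BGe Metric

We first remove the means. Given $W$, the data matrix centered at $\mu_0$ is normal with row covariance $I+\mathbf 1\mathbf 1'/\nu$. Multiplying by the inverse square root of this matrix is an invertible operation that does not depend on $G$. It produces $m$ independent cases with mean zero and precision $W$, and we work with these cases.

Define
$$\omega(G,H)=\int\min\{\rho_G(D),\rho_H(D)\}\,dD .$$
The metric can select $H$ only where $q_G\rho_G\le q_H\rho_H$. Hence
$$p(G\text{ is true and }H\text{ is selected})\le\omega(G,H).\tag{6}$$
Conversely, on each database any rule is wrong for at least one of two distinct classes $G$ and $H$. Its probability of error is therefore at least $\min(q_G,q_H)\,\omega(G,H)$. The same bound holds for skeleton errors when the two skeletons differ.

### 4.1 Upper Bounds

The quantity $\omega(G,H)$ is at most the sum of the two error probabilities of any test between $G$ and $H$. Let $\hat W$ be the inverse of the sample second-moment matrix, and let $e=\operatorname{dist}(W,\hat W)$. By invariance, the law of $e$ does not depend on $W$. Bernstein's inequality, applied entrywise at $W=I$, gives
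$$p(e>t)\le C\exp(-cmt^2)\quad(0<t\le1),\qquad \mathrm E\min(e,1)\le C/\sqrt m .$$

Suppose $H$ has fewer arcs than $G$. Choose $H$ when $\operatorname{dist}(\hat W,M_H)\le t_m$, where $t_m=C'\sqrt{(\log m)/m}$ and $C'$ is large. The two error probabilities sum to at most $2p(e>t_m)+\tau_{GH}(2t_m)$. By Theorem 5(a), this is $O(t_m)$.

Suppose instead that the numbers of arcs are equal. Choose the model nearer to $\hat W$. An error under $G$ implies $\operatorname{dist}(W,M_H)\le2e$. Because $e$ is independent of $W$,
$$\omega(G,H)\le\mathrm E\,\tau_{GH}(2e)+\mathrm E\,\tau_{HG}(2e).$$
If the skeletons differ, this is $O(1/\sqrt m)$. If they agree, it is $O((\log m)/\sqrt m)$, by Theorem 5(b) and Jensen's inequality for the increasing concave function $\psi(t)=t(1-\log t)$ on $[0,1]$. In the case of Theorem 5(c), for each $\gamma>0$ we have $\tau(t)\le\gamma\psi(t)+C_\gamma t$ on $[0,1]$, so the bound is $o((\log m)/\sqrt m)$.

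Summing Equation 6 over pairs gives the upper bounds in Theorem 1(a) and (b). It also shows that errors other than those described in (c) have probability $o((\log m)/\sqrt m)$.

### 4.2 Lower Bounds

Let $G$ be $x_1\to x_2\to x_3$ and let $H$ be $x_1\to x_2\leftarrow x_3$, with any other nodes isolated. Both models have as coordinates the variances and the correlations $r_{12},r_{23}$. Restrict the variances to $[1,2]$ and the correlations to $[-\frac12,\frac12]$. Both prior densities are then bounded below.

At equal coordinates, the two distributions differ only in $r_{13}$, which is $r_{12}r_{23}$ under $G$ and zero under $H$. Their Kullback–Leibler divergence is at most $C(r_{12}r_{23})^2$. By Pinsker's inequality, the two laws of $D$ are within total variation distance $\frac12$ when $|r_{12}r_{23}|\le c/\sqrt m$. This region has volume of order $(\log m)/\sqrt m$. The minimum of two mixtures is at least the mixture of the minima, so
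$$\omega(G,H)\ge c(\log m)/\sqrt m .$$
This completes (a), and (c) follows from Section 4.1.

For (b), let $G$ have the single arc $x_1\to x_2$ and let $H$ be empty. Let $(t_{ij})$ be $T_0$ plus the sum of the outer products of the cases. Put $\hat r^2=t_{12}^2/(t_{11}t_{22})$ and $a=\alpha-n+1$. Integrating the likelihood against Equation 1 gives
$$\frac{\rho_G(D)}{\rho_H(D)}=C\,\frac{\Gamma((a+m+1)/2)}{\Gamma((a+m)/2)}\,(t_{11}t_{22})^{-1/2}(1-\hat r^2)^{-(a+m+1)/2}.$$
Consider variances in $[1,2]$ and $|r_{12}|\le\frac12\sqrt{(\log m)/m}$. Uniformly on this set, with probability tending to one, $t_{11},t_{22}\ge m/2$ and $\hat r^2\le(\log m)/(2m)$. The ratio is then $O(m^{-1/4})$. Therefore
$$\omega(G,H)\ge p(\rho_G\le\rho_H\mid G)\ge c\sqrt{(\log m)/m},$$
and Theorem 1 is proved. $\Box$

### 4.3 Small Effective Sample Sizes

Our proof of Theorem 1(b) needs only $\alpha>n$. Some such condition is necessary.

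**Proposition 6.** *If $n\ge3$ and $n-1<\alpha<n$, every rule selects a wrong skeleton with probability at least $c\,m^{-(\alpha-n+1)/2}$.*

**Proof:** Let $G$ be $x_1\to x_2\leftarrow x_3$ and let $H$ be $x_2\to x_1\leftarrow x_3$. In $G$, take $u_1=tx_1$ and $u_2=a_1x_1+a_2x_2+a_3x_3$, with all free entries of $U$ other than $t$ in $[1,2]$. In $H$, take $\tilde u_1=u_2$ and $\tilde u_2=(ta_2/a_1)x_2$, and keep the other columns. Then
$$\tilde u_2=-u_1+O(t)u_2+O(t)u_3,$$
so $\operatorname{dist}(W,\tilde W)=O(t)$. Both priors have density at least $ct^{\alpha-n}$ in these coordinates for $t\le1$. Apply the first argument of Section 4.2 to the region $t\le c/\sqrt m$. $\Box$

## 5 Summary and Future Work

We have found the order of the error probability of the BGe metric under its own prior, and the form of its typical error. The overlap that GH exhibited is between structures that differ in two v-structures, and so accounts for a vanishing share of the errors. By contrast, a three-node chain and collider with nonzero coefficients share no distribution at all, yet this pair already forces the full rate.

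We have not determined the constants in Theorem 1 or their growth with $n$, and we have assumed that the highest-scoring class is found exactly. We do not know whether parts (a) and (c) extend to $n\le\alpha\le n+1$.

## Appendix

We use three standard facts about semialgebraic families (van den Dries, 1998, Chapters 3, 6, and 7).

- The members of a family of subsets of the line are unions of boundedly many points and intervals.
- A point can be chosen semialgebraically from each nonempty member of a family of sets.
- The domains of a family of functions of one variable split into boundedly many points and intervals on which the functions are $C^1$ and monotone.

Rational functions of bounded degree form a semialgebraic family. We write $s_1\ge s_2\ge\cdots$ for singular values.

**Lemma 7.** *Let $f$ be a rational function of degree at most $K$, with no poles and with $|\nabla f|\le K$ on a ball of radius at most one in $\mathbb R^N$, $N\ge2$. Let $0<\varepsilon\le\frac12$ and $\lambda>0$. Within this ball, and with $C=C(N,K)$:*

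*(a) $\operatorname{vol}\{|f|\le\varepsilon,\ |\nabla f|\ge\lambda\}\le C\varepsilon/\lambda$.*

*(b) There is a finite set of planes $L$, depending only on $N$, such that every compact $E\subseteq\{|f|\le\varepsilon,\ s_2(\nabla^2f)\ge\lambda\}$ satisfies*
$$\operatorname{vol}E\le C\,\frac{\varepsilon\log(1/\varepsilon)}{\lambda}\sum_L\operatorname{vol}_{N-2}(E/L),$$
*where $E/L$ is the projection of $E$ onto $L^\perp$.*

**Proof:** For (a), split the set according to which partial derivative has absolute value at least $\lambda/\sqrt N$. Each line in that direction meets the corresponding part in boundedly many intervals, each of length at most $2\sqrt N\varepsilon/\lambda$.

For (b), let $M$ be a symmetric form. On orthonormal pairs $(y,z)$, the functions $M(y,y)M(z,z)-M(y,z)^2$ lie in a fixed finite-dimensional space. Their supremum norm is therefore at most a constant times their maximum absolute value on a fixed finite set of pairs. The supremum norm is at least $s_1(M)s_2(M)$, and every restriction of $M$ has norm at most $s_1(M)$. So, on one of finitely many planes $L$, the restriction of $M$ has both singular values at least $c\,s_2(M)$.

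By Fubini's theorem, it now suffices to work in a slice parallel to $L$. Let $Y$ be the set in the slice where both singular values of the restricted Hessian are at least $c\lambda$. Let $Y_\eta$ be the part of $Y$ where $|\partial_1f|,|\partial_2f|\le\eta$.

We claim that the projection of $Y_\eta$ onto either axis has length at most $C\eta/\lambda$. Choose semialgebraically a point $z(t)\in Y_\eta$ over each point $t$ of the projection. The projection splits into boundedly many points and intervals on which $z$ is $C^1$ and both components of $\nabla f(z(t))$ are monotone. On such an interval $|z'|\ge1$, so $\nabla f(z(t))$ moves with speed at least $c\lambda$. It travels a distance of at most $4\eta$. This proves the claim.

Consequently $Y_\varepsilon$ has area at most $C\varepsilon/\lambda$. By the claim and the argument for (a), the part of $Y_{2\eta}\setminus Y_\eta$ where $|f|\le\varepsilon$ has area at most $C(\varepsilon/\eta)(\eta/\lambda)$. Sum over the $O(\log1/\varepsilon)$ values $\eta=\varepsilon,2\varepsilon,4\varepsilon,\dots$ below $K$. $\Box$

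**Proof of Theorem 5:** The constants $c$ and $C$ depend only on $n$ and $\alpha$, and $\varepsilon$ is smaller than such a constant.

*Step 1: Localization.* For $U_0\in\mathcal U_G$ with positive diagonal, give $\mathcal U_G$ the Euclidean norm $\|U_0^{-1}\,\cdot\,\|_F$. Let $\mathcal B(U_0)$ be the closed ball of radius $1/10$ about $U_0$, and let $V(U_0)$ be its ordinary Lebesgue volume. Let $\theta_\varepsilon(U_0)$ be the fraction of the ball on which $\operatorname{dist}(UU',M_H)\le\varepsilon$.

If $U\in\mathcal B(U_0)$, then $U=U_0(I+Z)$ with $Z$ triangular and $\|Z\|_F\le1/10$. Hence the diagonals of $U$ and $U_0$ are comparable, as are $V(U)$ and $V(U_0)$. Also $\operatorname{tr}(U'T_0U)\ge\frac12\operatorname{tr}(U_0'T_0U_0)$. The prior density at $U$ is thus at most $C\pi^\circ(U_0)$, where $\pi^\circ$ is the prior density with $T_0/2$ in place of $T_0$.

A given $U$ belongs to $\mathcal B(U_0)$ whenever $\|U^{-1}(U_0-U)\|_F\le1/20$. Therefore $\int 1\{U\in\mathcal B(U_0)\}\,V(U_0)^{-1}dU_0\ge c$, and Fubini's theorem gives
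$$\tau_{GH}(\varepsilon)\le C\int\theta_\varepsilon(U_0)\,\pi^\circ(U_0)\,dU_0.\tag{7}$$

Put $W_0=U_0U_0'$ and $\Lambda=\prod_l(W_0)_{ll}/\det W_0\ge1$. The numerator is a polynomial in $U_0$, and the denominator is $\prod_l(U_0)_{ll}^2$. By Equation 1, $\Lambda^{1/2}$ is integrable under $\pi^\circ$ when $\alpha>n$, and $\Lambda$ is integrable when $\alpha>n+1$. Jacobi's identity and Hadamard's inequality give, for every index set $J$,
$$\det(W_0^{-1})_{JJ}\prod_{l\in J}(W_0)_{ll}\le\Lambda.\tag{8}$$
For (a) and (b), it remains to bound $\theta_\varepsilon$ by $C\Lambda^{1/2}\varepsilon$ and by $C\Lambda\varepsilon\log(1/\varepsilon)$, respectively.

*Step 2: An equation for $M_H$.* From now on, we use the norms at $W_0$. On the set $\|W-W_0\|\le\frac12$, the inner products at $W$ are uniformly equivalent to those at $W_0$ and are Lipschitz in $W$.

For a set $J$ of variables, let $[W]_J=Y(Y'W^{-1}Y)^{-1}Y'$, where the columns of $Y$ are any basis of $\operatorname{span}J$, and let $[W]_\emptyset=0$. Using the families of $H$, define
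$$\Psi(W)=W-\sum_l\big([W]_{F_l}-[W]_{\Pi_l}\big).$$
The $l$th summand is $uu'$, where $u$ is the normalized residual of $x_l$ on its parents. Hence $\Psi(W)=0$ exactly on $M_H$.

The first three derivatives of $\Psi$ are bounded by $C$ on $\|W-W_0\|\le\frac12$. To see this, change coordinates so that $W_0=I$, and take each $Y$ to have orthonormal columns. Every matrix that is inverted then has its eigenvalues in $[\frac12,2]$.

The derivative of $[W]_J$ in direction $A$ is $QAQ'$, where $Q$ is the orthogonal projection onto $\operatorname{span}J$ at $W$. Let $\tilde P$ and $\tilde S$ be given by Equations 3 and 4 for $H$ at a point $\tilde W\in M_H$. Then
$$\mathrm d\Psi_{\tilde W}=I-\tilde P,\qquad \mathrm d^2\Psi_{\tilde W}(\tilde PA,\tilde PB)=-\tilde S(A,B).\tag{9}$$
The second identity follows by differentiating $\Psi=0$ along the surface that defines $\tilde S$.

*Step 3: Comparison.* On $\mathcal B(U_0)$, let $\Phi(U)=\Psi(UU')$. This map is rational, of bounded degree, and has bounded derivative. Consider a point $U$ for which $W=UU'$ is within distance $\varepsilon$ of some $\tilde W\in M_H$. Both matrices lie within $\frac12$ of $W_0$, and $\|\Phi(U)\|\le C\varepsilon$. Put $\delta=\|\mathrm d\Phi_U\|+\varepsilon$.

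Let $w_l$, $P$, and $S$ refer to $G$ at $W$. Let $U_A\in\mathcal U_G$ have columns $w_l(A)$, so that its norm is at most $C\|A\|$. By Equation 9,
$$\mathrm d\Phi_U(U_A)=(I-\tilde P)PA+O(\varepsilon\|A\|).$$
Let $P^\circ$ be the projection onto the range of $\tilde P$ that is orthogonal at $W$. It differs from $\tilde P$ by $O(\varepsilon)$. Orthogonal projections with $\operatorname{rank}P^\circ\le\operatorname{rank}P$ satisfy $\|P-P^\circ\|_W=\|(I-P^\circ)P\|_W$ in operator norm. Hence
$$\|P-\tilde P\|\le C\delta.\tag{10}$$
The chain rule, with Equations 9 and 10, now gives
$$\begin{aligned}\mathrm d^2\Phi_U(U_A,U_B)&=\mathrm d^2\Psi_W(PA,PB)+\mathrm d\Psi_W\Big(\sum_lw_l(A)\odot w_l(B)\Big)\\&=S(A,B)-\tilde S(A,B)+O(\delta\|A\|\|B\|).\end{aligned}\tag{11}$$
Below we use the bound $|A_{ij}|\le\kappa\|A\|$, where $\kappa^2=(W_0)_{ii}(W_0)_{jj}$.

*Step 4: Part (a).* Choose $i$ and $j$ adjacent in exactly one of the structures. Let $A=x_i\odot z$, where $z$ is the residual of $x_j$ on $x_i$ at $W_0$. Then $A_{ij}=1$, and Equation 8 gives $\kappa\|A\|\le(2\Lambda)^{1/2}$. By Theorem 2(a) and Equation 10,
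$$1=\big|[(P-\tilde P)A]_{ij}\big|\le C\delta\Lambda^{1/2}.$$
If $\varepsilon\le c\Lambda^{-1/2}$ with $c$ small, it follows that $\|\mathrm d\Phi_U\|\ge c\Lambda^{-1/2}$. Lemma 7(a), applied to the components of $\Phi$ in an orthonormal basis, gives $\theta_\varepsilon\le C\Lambda^{1/2}\varepsilon$. For larger $\varepsilon$, this bound follows from $\theta_\varepsilon\le1$.

*Step 5: Part (b).* Choose a triple $i,k,j$ that is a v-structure in exactly one of the structures, and let $f=\Phi_{ij}/\kappa$. Let $h,h^*$ be the vectors of Theorem 2(b) at $W$. Their counterparts at $\tilde W$ differ from them by relative errors $O(\varepsilon)$. Indeed, the first is the residual of $h$ on $x_i,x_j$ at $\tilde W$, and the second is $\tilde WW^{-1}h^*$.

Evaluate $\mathrm d^2f(U_A,U_B)$ at
$$A=\frac{y\odot h}{\|y\|\|h\|},\qquad B=\frac{z\odot h^*}{\|z\|\|h^*\|},\qquad y,z\in\{x_i,x_j\}.$$
By Theorem 2(b) and Equation 11, the resulting $2\times2$ matrix is
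$$\pm\beta\begin{pmatrix}0&1\\1&0\end{pmatrix}+O(\delta),\qquad \beta^{-1}=\kappa\,\|x_i\|\|x_j\|\|h\|\|h^*\|.$$
Here $\|h^*\|^2\le C(W_0)_{kk}$. Conditioning on $x_j$ can only reduce the residual variance of $x_k$ given $x_i$, so $\|x_i\|^2\|h\|^2\le C\det(W_0^{-1})_{JJ}$ for $J=\{i,k\}$. Equation 8, applied to $\{i,k\}$ and to $\{j\}$, gives $\beta\ge c/\Lambda$. The directions $U_A,U_B$ have bounded norm. Thus there is a constant $c_0>0$ such that
$$\delta\le2c_0/\Lambda\quad\Longrightarrow\quad s_2(\nabla^2f)\ge c/\Lambda .$$

Let $\varepsilon\le t\le c_0/\Lambda$. Apply Lemma 7(a) where $\|\mathrm d\Phi\|>t$, and Lemma 7(b) elsewhere. We obtain
$$\theta_\varepsilon\le\frac{C\varepsilon}{t}+C\Lambda\,\varepsilon\log(1/\varepsilon)\sum_L\operatorname{vol}_{N-2}(K_t/L),\tag{12}$$
where $N=\dim M_G$ and $K_t=\{U\in\mathcal B(U_0):\|\Phi\|\le Ct,\ \|\mathrm d\Phi\|\le t\}$. Taking $t=c_0/\Lambda$ gives $\theta_\varepsilon\le C\Lambda\varepsilon\log(1/\varepsilon)$. For $\varepsilon>c_0/\Lambda$, this bound again follows from $\theta_\varepsilon\le1$.

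*Step 6: Part (c).* Fix $U_0$. As $t\downarrow0$, the compact sets $K_t$ decrease to $K_0$, and so $K_t/L$ decreases to $K_0/L$. By Equation 9, $K_0$ consists of points at which $M_G$ and $M_H$ meet and are tangent. By Corollary 4, its dimension is at most $N-3$, so $\operatorname{vol}_{N-2}(K_0/L)=0$.

Letting first $\varepsilon$ and then $t$ tend to zero in Equation 12 gives $\theta_\varepsilon(U_0)=o(\varepsilon\log1/\varepsilon)$. By Step 5, the ratio $\theta_\varepsilon/(\varepsilon\log1/\varepsilon)$ is bounded by the integrable function $C\Lambda$. Dominated convergence in Equation 7 completes the proof. $\Box$
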